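# SHARP WORST-CASE RATES OF INERTIAL FORWARD-BACKWARD ALGORITHMS ON BOTH SIDES OF NESTEROV'S RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case error on the values after $N$ iterations of the inertial forward-backward algorithm, started at rest, for convex composite minimization with step size $s\le 1/L$ and momentum coefficients $\alpha_k\in[0,1[$. Set $\tau_N=\sum_{1\le i\le k\le N}\prod_{j=i}^{k-1}\alpha_j$. If $\alpha_1=0$ and the momentum never increases faster than under Nesterov's rule, we prove that the worst case is exactly $d^2/(4s\tau_N)$, where $d$ is the initial distance to the solution set. For smooth problems with $s=1/L$, it is exactly $d^2/(s(4\tau_N+2))$. These formulas cover FISTA, its Chambolle–Dossal variants and arbitrary restarts, and they contain formulas conjectured by Taylor, Hendrickx and Glineur. We then allow faster growth of the momentum, assuming that the increments $c_k$ of $1/(1-\alpha_k)$ have bounded variation. Up to constants independent of $N$, the worst case is then multiplied by $\exp\big(2\sum_{k\le N}(1-\alpha_k)(c_k-\frac13)_+\big)$. This characterizes the accelerating sequences of that class, and shows that the subcritical rate $N^{-2a/3}$, $0<a<3$, is the true dimension-free worst-case rate of the discrete algorithm.

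**Key words.** FISTA; inertial forward-backward algorithms; Lyapunov analysis; Nesterov method; subcritical damping; worst-case performance.

**AMS subject classification.** 49M37, 65K05, 90C25, 90C60.

## 1. Introduction

Throughout, $\mathcal H$ denotes a real Hilbert space.

### 1.1. Problem statement

We minimize $\Theta=\Psi+\Phi$ under the hypotheses

$$
(H)\quad\begin{cases}
\Psi:\mathcal H\to\mathbb R\cup\{+\infty\}\text{ is proper, lower semicontinuous and convex};\\
\Phi:\mathcal H\to\mathbb R\text{ is convex, with an $L$-Lipschitz gradient};\\
S=\operatorname{argmin}\Theta\neq\emptyset,\qquad 0<s\le 1/L,\qquad \alpha_k\in[0,1[\ \text{ for all }k\ge1.
\end{cases}
$$

Starting from $x_{-1}=x_0$, with $\alpha_0=0$, the algorithm reads, for $k\ge0$,

$$
(IFB)\quad\begin{cases}y_k=x_k+\alpha_k(x_k-x_{k-1}),\\ x_{k+1}=\operatorname{prox}_{s\Psi}(y_k-s\nabla\Phi(y_k)).\end{cases}
$$

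For a given sequence $(\alpha_k)$, its worst-case performance is

$$
R_N=\sup\frac{s\,(\Theta(x_N)-\min\Theta)}{d(x_0,S)^2}.
$$

The supremum is taken over all spaces $\mathcal H$, all data satisfying $(H)$, and all $x_0\notin S$. We write $R_N^0$ for the same supremum restricted to $\Psi=0$.

Attouch and Cabot [3] showed that upper bounds on the error can be read off the sequence $(\alpha_k)$. Our purpose is to read off $R_N$ itself.

### 1.2. Historical perspective

For $\theta\ge1$, set $\theta^+=\frac12(1+\sqrt{1+4\theta^2})$, so that $\theta^+(\theta^+-1)=\theta^2$. Nesterov's method [10] and FISTA [7] correspond to

$$
\alpha_k=\frac{\theta_k-1}{\theta_k^+},\tag{1}
$$

with $\theta_1=1$ and $\theta_{k+1}=\theta_k^+$. They satisfy $R_N\le1/(2\theta_N^2)$. For the variant

$$
\alpha_k=\frac{k-1}{k+a-1}\tag{2}
$$

with $a\ge3$, one has $R_N\le (a-1)^2/(2(N+a-2)^2)$, see [8, 12]. When $a>3$, the error on each fixed problem is $o(N^{-2})$ [5], and no common improvement of this estimate is possible [16].

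The general theory of [3] rests on the sequence $t_k=1+\sum_{i\ge k}\prod_{j=k}^i\alpha_j$. Its practical criterion involves

$$
c_k=\frac1{1-\alpha_{k+1}}-\frac1{1-\alpha_k}.
$$

The error is $\mathcal O(t_N^{-2})$ if $c_k\le1/3$ for all $k$, and it is $o(1/\sum_{k\le N}t_k)$ if $\sup c_k<1/3$.

Exact worst cases are the subject of the performance estimation approach of Drori and Teboulle [9]. Without inertia, $R_N^0=1/(4N+2)$ and $R_N=1/(4N)$, see [9, 14, 15]. From numerical solutions of semidefinite programs, Taylor, Hendrickx and Glineur [14] conjectured that (2) with $a=3$ gives

$$
R_N=\frac2{N^2+5N+2},\qquad R_N^0=\frac2{N^2+5N+6}.\tag{3}
$$

In [13] they conjectured that a one-dimensional Huber function realizes $R_N^0$ for Nesterov's original coefficients. We know of no earlier proof of these statements. For the different question of exact asymptotic rates under strong convexity, see [11].

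When $0<a<3$ in (2), the rate $\mathcal O(N^{-2a/3})$ and closely related estimates were obtained in [2, 4]. This exponent is optimal for the associated differential inclusion [1]. That result does not settle the discrete case, because each proximal step dissipates additional energy.

### 1.3. Links with dynamical systems

When $\Phi=0$ and $s=1$, algorithm (IFB) describes a particle whose velocity is multiplied by $\alpha_k$ at each step, and which then receives a force belonging to $-\partial\Psi(x_{k+1})$. Starting from rest under a unit force, its velocity $u_k$ and displacement $\tau_k$ are given by

$$
u_1=1,\qquad u_{k+1}=1+\alpha_ku_k,\qquad \tau_k=u_1+\dots+u_k,\qquad\tau_0=0.
$$

Two motions account for all our lower bounds. In the first, the particle slides down a constant slope. In the second, it repeatedly bounces at the origin and climbs a new slope in a new direction, which lets it retain more energy when friction is weak.

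### 1.4. Presentation of the results

Formula (1) is an increasing bijection between $\theta_k\in[1,+\infty[$ and $\alpha_k\in[0,1[$, see Lemma 10. We use it to attach a sequence $(\theta_k)$ to any sequence $(\alpha_k)$. Our two conditions are

$$
(G)\qquad \theta_1=1\quad\text{and}\quad\theta_{k+1}\le\theta_k^+\quad\text{for every }k\ge1,
$$

$$
(V)\qquad \sum_{k\ge1}|c_{k+1}-c_k|<+\infty .
$$

Condition $(G)$ says that $\alpha_1=0$, and that $\alpha_{k+1}$ is at most the value which Nesterov's rule would produce from $\alpha_k$. Arbitrary decreases are permitted. It holds whenever $\alpha_1=0$ and $c_k\le1/3$ for all $k$ (Lemma 10).

The symbols $\lesssim$, $\asymp$ and $\mathcal O$ hide constants that depend only on the sequence $(\alpha_k)$.

**Theorem 1.** *Assume $(H)$.*

*A. If $(G)$ holds, then for every $N\ge1$,*

$$
R_N=\frac1{4\tau_N},\qquad R_N^0=\frac1{4\tau_N+2}.
$$

*Both suprema are attained with $\mathcal H=\mathbb R$.*

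*B. If $(V)$ holds, then*

$$
R_N\asymp R_N^0\asymp\frac1{\tau_N}\exp\Big(2\sum_{k=1}^N(1-\alpha_k)\big(c_k-\tfrac13\big)_+\Big).
$$

As shown in section 3.1, $\tau_N$ is the sum $\sum_{k\le N}t_k$ of [3], with each series $t_k$ truncated at the horizon $N$. Part B gives the cost of exceeding the threshold $1/3$ of [3].

The extremal problems depend on $N$, so there is no conflict with little-$o$ estimates on a fixed problem. In part B their dimension may grow with $N$, and we do not identify the optimal constants.

### 1.5. Organization of the paper

Section 2 collects the basic inequalities. Parts A and B of Theorem 1 are proved in sections 3 and 4. Section 5 treats particular sequences. The Appendix contains the lemmas that involve only real sequences.

## 2. Algorithm (IFB). Notations and basic inequalities

After multiplying $\Phi$ and $\Psi$ by $s$, we may assume that $s=1$ and that $\nabla\Phi$ is $1$-Lipschitz. In proving upper bounds, we also assume that $\min\Theta=0$ and that the projection of $x_0$ onto $S$ is the origin. We set

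$$
f_k=\Theta(x_k),\qquad v_k=x_k-x_{k-1},\qquad g_k=y_{k-1}-x_k=\alpha_{k-1}v_{k-1}-v_k .
$$

**Lemma 2.** *Let $y\in\mathcal H$, $\bar y=\operatorname{prox}_\Psi(y-\nabla\Phi(y))$, $g=y-\bar y$ and $r=\nabla\Phi(y)-\nabla\Phi(\bar y)$. For every $x\in\mathcal H$,*

$$
\Theta(\bar y)\le\Theta(x)+\langle g-r,\bar y-x\rangle,\tag{4}
$$

$$
\Theta(\bar y)\le\Theta(x)+\langle g,\bar y-x\rangle+\langle r,g\rangle-\tfrac12\|r\|^2.\tag{5}
$$

*Proof.* We have $g-\nabla\Phi(y)\in\partial\Psi(\bar y)$. Hence $g-r\in\partial\Theta(\bar y)$, which is (4). To get (5), add the inequalities

$$
\begin{aligned}
\Psi(x)&\ge\Psi(\bar y)+\langle g-\nabla\Phi(y),x-\bar y\rangle,\\
\Phi(x)&\ge\Phi(y)+\langle\nabla\Phi(y),x-y\rangle,\\
\Phi(y)&\ge\Phi(\bar y)+\langle\nabla\Phi(\bar y),g\rangle+\tfrac12\|r\|^2 .
\end{aligned}
$$

The last one is the standard inequality for convex functions with a $1$-Lipschitz gradient. ∎

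Since $\langle r,g\rangle-\frac12\|r\|^2\le\frac12\|g\|^2$, inequality (5) contains the usual descent rule of [7]:

$$
\Theta(\bar y)\le\Theta(x)+\tfrac12\|y-x\|^2-\tfrac12\|\bar y-x\|^2.\tag{6}
$$

To obtain exact constants, we will combine (4) and (5) before eliminating $r$.

The next result is classical, see [6, Chapter 12 and Theorem 18.15].

**Lemma 3.** *The convex functions $\Phi$ with a $1$-Lipschitz gradient are exactly the Moreau envelopes*

$$
\Phi(x)=\min_z\big\{\psi(z)+\tfrac12\|x-z\|^2\big\}
$$

*of proper lower semicontinuous convex functions $\psi$. The functions $\Phi$ and $\psi$ have the same infimum and the same minimizers, and $I-\nabla\Phi=\operatorname{prox}_\psi$.*

In particular, (IFB) produces the same iterates for the smooth problem $\min\Phi$ and for the purely proximal problem $\min\psi$.

The following examples are those used in [9, 13, 14].

**Proposition 4.** *For every sequence $(\alpha_k)$, one-dimensional problems give $R_N\ge1/(4\tau_N)$ and $R_N^0\ge1/(4\tau_N+2)$.*

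*Proof.* Take $\Phi=0$, $\Psi=|\cdot|$ and $x_0\ge2\tau_N$. Then $x_k=x_0-\tau_k$ for $k\le N$. The choice $x_0=2\tau_N$ gives the first bound.

For the second, take the Moreau envelope of $|\cdot|$ and $x_0=2\tau_N+1$. Its value at $x_N=\tau_N+1$ is $\tau_N+\frac12=x_0^2/(4\tau_N+2)$. ∎

## 3. The exact worst case

### 3.1. The truncated sequence

Fix $N\ge1$. Define

$$
p_N=1,\qquad p_k=1+\alpha_kp_{k+1}\quad(1\le k<N),\qquad P_k=p_1+\dots+p_k,\qquad P_0=0 .
$$

This is the recursion satisfied by $(t_k)$, with a terminal condition. Since $p_{k+1}u_{k+1}=p_{k+1}+(p_k-1)u_k$, induction gives

$$
P_k=\tau_k+(p_k-1)u_k.\tag{7}
$$

In particular, $P_N=\tau_N$.

Fix $X_0\ge2\tau_N$, and let $X_k=X_0-\tau_k$ be the trajectory of Proposition 4. For $0\le k\le N$, set

$$
a_k=\frac{P_k}{X_k},\qquad b_k=\frac{P_k}{X_k+1},\qquad z_k=\frac{x_k}{X_k}.
$$

Since $X_{k-1}\ge X_k+1$, we have $a_{k-1}\le b_k\le a_k$. Without inertia, the weights $a_k$ reduce to the multipliers used in [9, 14].

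### 3.2. An energy adapted to the horizon

Put $\delta_k=z_k-z_{k-1}$. These increments vanish along the trajectory of Proposition 4. Set $e_0=e_N=0$ and $e_k=\alpha_kX_{k-1}\delta_k$ for $0<k<N$. Define

$$
\mathcal E_k=a_kf_k+\Big(\frac{X_0}2-P_k\Big)\|z_k\|^2+p_{k+1}\langle e_k,z_k\rangle+\frac{b_{k+1}}2\|e_k\|^2 .
$$

The first term is omitted for $k=0$, and the last two are omitted for $k=N$.

**Proposition 5.** *Under $(H)$, for $1\le k\le N$ we have $\mathcal E_k-\mathcal E_{k-1}\le-\frac12D_k\|\delta_k\|^2$, where*

$$
D_k=P_{k-1}X_k-(p_k-1)X_{k-1}-\alpha_k^2b_{k+1}X_{k-1}^2\quad(k<N),\qquad D_N=P_{N-1}X_N .
$$

*Proof.* Apply Lemma 2 at $y=y_{k-1}$, and add the following inequalities:

- (5) at $x=x_{k-1}$, with weight $a_{k-1}$ (omitted when $k=1$);
- (5) at $x=0$, with weight $b_k-a_{k-1}$;
- (4) at $x=0$, with weight $a_k-b_k=b_k/X_k$.

The terms containing $r$ add up to $b_k\big(\langle r,g_k-z_k\rangle-\frac12\|r\|^2\big)$. Maximizing over $r$ gives

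$$
a_kf_k-a_{k-1}f_{k-1}\le\langle g_k,\ p_kz_{k-1}+P_k\delta_k\rangle+\frac{b_k}2\|g_k-z_k\|^2.\tag{8}
$$

We have $v_k=X_k\delta_k-u_kz_{k-1}=X_{k-1}\delta_k-u_kz_k$. Use the first expression for $v_k$ and the second for $v_{k-1}$ (recall that $v_0=0$). This yields

$$
g_k=z_{k-1}+e_{k-1}-X_k\delta_k,\qquad g_k-z_k=e_{k-1}-(X_k+1)\delta_k .
$$

On substitution in (8), the terms in $\langle e_{k-1},\delta_k\rangle$ cancel, because $b_k(X_k+1)=P_k$. The right side of (8) becomes

$$
p_k\|z_{k-1}\|^2+p_k\langle e_{k-1},z_{k-1}\rangle+\frac{b_k}2\|e_{k-1}\|^2+(P_k-p_kX_k)\langle z_{k-1},\delta_k\rangle+\frac{P_k(1-X_k)}2\|\delta_k\|^2 .
$$

Write $w=p_k-1$, so that $p_{k+1}e_k=wX_{k-1}\delta_k$. We obtain

$$
\begin{aligned}
\mathcal E_k-\mathcal E_{k-1}\le{}&\big(X_0-P_k+wX_{k-1}-p_kX_k\big)\langle z_{k-1},\delta_k\rangle\\
&+\tfrac12\big(X_0-P_k+2wX_{k-1}-P_kX_k+\alpha_k^2b_{k+1}X_{k-1}^2\big)\|\delta_k\|^2,
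\end{aligned}
$$

where the term in $b_{k+1}$ is absent if $k=N$. By (7), $X_0-P_k+wX_{k-1}=p_kX_k$. Thus the first parenthesis is zero, and the second equals $-D_k$. ∎

### 3.3. Decay of the energy under condition $(G)$

**Proposition 6.** *If $(G)$ holds, then $D_k\ge0$ for $1\le k\le N$.*

*Proof.* The claim is clear if $k=N$ or $\alpha_k=0$. Otherwise, write

$$
\theta=\theta_k,\quad T=\theta_k^+,\quad u=u_k,\quad P=P_k,\quad Q=\tau_N-P_k,\quad Z=X_k/u,
$$

$$
\lambda=p_{k+1}/T,\qquad w=p_k-1=(\theta-1)\lambda .
$$

Lemmas 11 and 12, together with (7), give $0<\lambda<1$ and

$$
P\ge(\theta+w)u,\qquad P\ge\frac{\theta^2(\theta+w)}{2\theta-1},\qquad 2Q\ge T\lambda+\frac{\theta^2\lambda^2}{1-\lambda}.\tag{9}
$$

*Step 1.* We show that

$$
\frac\theta Z+\frac{\theta^2\lambda}P\le1.\tag{10}
$$

Set

$$
\nu=\frac{\theta^2(\theta+w)}{(2\theta-1)P}\in\,]0,1],\qquad B=\lambda+\frac{(2\theta-1)\lambda^2}{1-\lambda}.
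$$

We have $X_k\ge2\tau_N-\tau_k=P+wu+2Q$. Using (9) and $(2\theta-1)T\ge\theta^2$, we get

$$
Z\ge\theta+2w+\frac{2Q(\theta+w)}P\ge\theta+2w+\nu B .
$$

The left side of (10) is therefore at most

$$
\frac\theta{\theta+2w+\nu B}+\nu\,\frac{(2\theta-1)\lambda}{\theta+w}.
$$

This expression is convex in $\nu$. At $\nu=0$ it is at most $1$. At $\nu=1$ it equals $1$, because

$$
\theta+2w+B=\frac{\theta+w}{1-\lambda}\qquad\text{and}\qquad\theta(1-\lambda)+(2\theta-1)\lambda=\theta+w .
$$

This proves (10).

*Step 2.* Put $\varepsilon=1-\theta^2\lambda/P\in\,]0,1[$. By (10), $1/Z\le\varepsilon/\theta$. Since $\alpha_k\le\theta/T$,

$$
\frac{X_{k-1}}{X_k}\le1+\frac\varepsilon\theta,\qquad \frac{X_{k+1}+1}{X_k}=1-\frac{\alpha_k}Z\ge\frac{T-\varepsilon}T .
$$

Moreover, $P_{k+1}/P=1+T\lambda/P=(T-\varepsilon)/(T-1)$. Hence

$$
b_{k+1}\le\frac T{T-1}\,\frac P{X_k}=\frac{T^2}{\theta^2}\,\frac P{X_k}.
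$$

Insert these bounds into $D_k$, using $P_{k-1}=P-1-w$ and $w=(\theta-1)(1-\varepsilon)P/\theta^2$:

$$
\begin{aligned}
\frac{D_k}{X_k}&\ge\frac P{\theta^2}\Big[\theta^2-(\theta-1)(1-\varepsilon)\Big(2+\frac\varepsilon\theta\Big)-(\theta-1)^2\Big(1+\frac\varepsilon\theta\Big)^2\Big]-1\\
&=\frac P{\theta^2}\Big[1+\frac{\theta-1}\theta\,\varepsilon+\frac{\theta-1}{\theta^2}\,\varepsilon^2\Big]-1 .
\end{aligned}
$$

Dropping the term in $\varepsilon^2$ and substituting the value of $\varepsilon$, we find

$$
\frac{D_k}{X_k}\ge\frac{(2\theta-1)P}{\theta^3}-\frac{\theta+w}\theta ,
$$

which is nonnegative by (9). ∎

**Theorem 7.** *Assume $(H)$ and $(G)$, with the normalization of section 2. For every $N\ge1$ and every real $X\ge\tau_N$,*

$$
\frac{\tau_N}X\,\Theta(x_N)+\frac{X-\tau_N}{2X^2}\|x_N\|^2\le\frac{\|x_0\|^2}{2(X+\tau_N)}.\tag{11}
$$

*Consequently, Theorem 1.A holds.*

*Proof.* Take $X_0=X+\tau_N$. Propositions 5 and 6 give $\mathcal E_N\le\mathcal E_0$, which is (11). The choice $X=\tau_N$ yields $R_N\le1/(4\tau_N)$.

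Suppose now that $\Psi=0$, and let $\psi$ be given by Lemma 3, so that $\psi(0)=\min\psi=0$. Put $\beta=\tau_N/(\tau_N+1)$. Then

$$
\Phi(x_N)\le\psi(\beta x_N)+\frac{(1-\beta)^2}2\|x_N\|^2\le\beta\psi(x_N)+\frac{\|x_N\|^2}{2(\tau_N+1)^2}\le\frac{\|x_0\|^2}{4\tau_N+2}.
$$

The last inequality is (11) for the purely proximal problem $\min\psi$, with $X=\tau_N+1$. Proposition 4 provides the matching examples. ∎

## 4. Rates beyond Nesterov's rule

In this section we assume $(V)$ and write

$$
\gamma_k=1-\alpha_k,\qquad\sigma_k=1/\gamma_k,\qquad\mu_k=\min\{c_k,\tfrac13\}.
$$

The sequence $(c_k)$ has a limit $c$, which is nonnegative because $\sigma_k\ge1$.

Finitely many initial steps only affect the constants. Indeed, the forward-backward operator is nonexpansive and fixes the origin, so $\|x_k\|\le3^k\|x_0\|$. Also $f_k\le\frac12\|y_{k-1}\|^2$ by (6). In view of Proposition 4, it suffices to prove Theorem 1.B for large $N$.

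### 4.1. The case $c<1/3$

Here the exponential factor in Theorem 1.B is bounded, and the upper bound follows from [3]. Choose $k_0$ with $\sup_{k\ge k_0}c_k<1/3$. By [3, Proposition 14], the $t_k$ are finite, and $t_{k+1}^2-t_k^2\le mt_{k+1}$ for $k\ge k_0$, with some $m<1$.

The energy $W_k=f_k+\frac12\|v_k\|^2$ is nonincreasing [3, Proposition 3]. The proofs of [3, Theorem 7 and Proposition 8] establish that

$$
(1-m)\sum_{k\ge k_0}t_{k+1}f_k\le t_{k_0}^2f_{k_0}+\tfrac12\|x_{k_0-1}+t_{k_0}v_{k_0}\|^2,
$$

$$
\tfrac12\sum_{k\ge k_0}t_k\|v_k\|^2\le t_{k_0}^2W_{k_0}+\sum_{k\ge k_0}t_{k+1}f_k .
$$

Since $t_k\le2t_{k+1}$, we obtain $W_N\sum_{k=k_0}^Nt_k\lesssim\|x_0\|^2$. As $p_k\le t_k$, this gives $R_N\lesssim1/\tau_N$. Proposition 4 gives the reverse bound.

**For the rest of section 4, we assume $c\ge1/3$.** Then $\sigma_k\asymp k$, and $\tau_N\asymp\sigma_N^2$ by Lemma 13. Since $\ln(\sigma_{k+1}/\sigma_k)=\gamma_kc_k+\mathcal O(k^{-2})$, Theorem 1.B is equivalent to

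$$
R_N\asymp R_N^0\asymp\exp\Big(-2\sum_{k\le N}\gamma_k\mu_k\Big).\tag{12}
$$

### 4.2. The upper bound

We use an energy of the type considered in [2, 4], with coefficients that follow $(c_k)$.

**Proposition 8.** *Assume $(H)$, $(V)$ and $c\ge1/3$. Then $R_N\lesssim\exp(-2\sum_{k\le N}\gamma_k\mu_k)$.*

*Proof.* Choose $k_0$ such that $c_k\ge1/4$ for $k\ge k_0$. For these indices, set

$$
q_k=\frac{\sigma_k}{2\mu_k}\ge1,\qquad\beta_k=\frac{1+c_k-4\mu_k}{2\mu_k}\ge0,\qquad\epsilon_k=|c_{k+1}-c_k|+k^{-2},
$$

$$
E_k=q_k^2f_k+\tfrac12\|x_{k-1}+q_kv_k\|^2+\tfrac12\beta_k\|x_{k-1}\|^2 .
$$

Apply (6) at $y=y_k$ and $x=(1-1/q_{k+1})x_k$, use the convexity of $\Theta$, and multiply by $q_{k+1}^2$. This gives

$$
E_{k+1}\le q_{k+1}(q_{k+1}-1)f_k+\tfrac12\|x_k+q_{k+1}\alpha_kv_k\|^2+\tfrac12\beta_{k+1}\|x_k\|^2 .
$$

Write $x=x_{k-1}$ and $V=q_kv_k$, so that $x_k=x+2\mu_k\gamma_kV$. We have $q_{k+1}/q_k=1+c_k\gamma_k+\mathcal O(\epsilon_k)$ and $\beta_{k+1}=\beta_k+\mathcal O(\epsilon_k)$. Therefore

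$$
q_{k+1}(q_{k+1}-1)=q_k^2\big(1+2\gamma_k(c_k-\mu_k)+\mathcal O(\epsilon_k)\big),
$$

$$
x_k+q_{k+1}\alpha_kv_k=x+\big(1+\gamma_k(2\mu_k+c_k-1)+\mathcal O(\epsilon_k)\big)V .
$$

Expand the squares. By the choice of $\beta_k$, the coefficient of $\gamma_k\langle x,V\rangle$ is $2(c_k-\mu_k)$. Thus, for some constant $C$,

$$
\begin{aligned}
E_{k+1}\le{}&\big(1+2\gamma_k(c_k-\mu_k)\big)E_k+C\epsilon_k\big(E_k+\|x\|^2\big)\\
&-\gamma_k(1-3\mu_k)\|V\|^2-\gamma_k(c_k-\mu_k)(1+\beta_k)\|x\|^2 .
\end{aligned}
$$

The last two terms are nonpositive.

Let $M_k=\max\{\frac12\|x_{k_0-1}\|^2,E_{k_0},\dots,E_k\}$. Since $x_k$ is a convex combination of $x_{k-1}$ and $x_{k-1}+q_kv_k$, induction gives $\frac12\|x_{k-1}\|^2\le M_k$. Hence

$$
M_{k+1}\le\big(1+2\gamma_k(c_k-\mu_k)+3C\epsilon_k\big)M_k .
$$

The sequence $(\epsilon_k)$ is summable, and $M_{k_0}\lesssim\|x_0\|^2$. The conclusion follows from $f_N\le M_N/q_N^2$ and $q_N^2\asymp\exp(2\sum_{k\le N}\gamma_kc_k)$. ∎

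### 4.3. A bouncing trajectory

For $k\ge n$, set

$$
\pi(n,k)=\prod_{j=n}^{k-1}\alpha_j,\quad d(n,k)=\sum_{j=n+1}^k\pi(n,j),\quad u(n,k)=\sum_{j=n+1}^k\pi(j,k),\quad\tau(n,k)=\sum_{j=n+1}^ku(n,j).
$$

Consider a scalar coordinate that has velocity $V$ at time $n$ and receives a constant force $F$ at steps $n+1,\dots,k$. Its velocity at time $k$ is $V\pi+Fu$, and its displacement is $Vd+F\tau$.

We only consider $n$ so large that $\alpha_j\ge1/2$ for $j\ge n$. Then $u/\pi$ is strictly increasing in $k$. So is $\tau/d$, as a ratio of the corresponding partial sums. It follows that, for $k\ge n+2$,

$$
\rho(n,k)=\frac{d(n,k)\,u(n,k)}{\tau(n,k)}-\pi(n,k)>0 .
$$

This is the return speed of a particle that is launched with unit speed at time $n$, and brought back at time $k$ by a constant force.

Since $\pi(j,k)\asymp1$ for $k/2\le j\le k$, and $\pi\le1$ always, we have for $k>n$

$$
u(n,k)\asymp k-n,\qquad\tau(n,k)\asymp(k-n)^2,\qquad\min\{k-n,n\}\lesssim d(n,k)\le k-n.\tag{13}
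$$

The next proposition chains such flights within a single convex function, losing only a constant factor in total.

**Proposition 9.** *Assume $(V)$ and $c\ge1/3$. For every sufficiently large $n_1$ there is $C>0$ with the following property. Let $n_1<\dots<n_J=N-1$ be integers with $n_{i+1}-n_i\ge n_i^{7/8}$, and put $n_i'=n_i+\lceil\sqrt{n_i}\rceil$. Then*

$$
R_N^0\ge\frac1C\prod_{i<J}\rho(n_i',n_{i+1})^2 .
$$

*Proof.* We work in $\mathbb R^{2J-1}$, with coordinates $\xi^1,\dots,\xi^J,\zeta^1,\dots,\zeta^{J-1}$, and take $x_0=(1,0,\dots,0)$. The $i$-th flight takes place along $\xi^i$. A wall then transfers the velocity from $\xi^i$ to $\xi^{i+1}$. The auxiliary coordinate $\zeta^i$ keeps this wall inactive afterwards.

*Step 1: the trajectory.* We prescribe the forces; those not mentioned are zero. During steps $1,\dots,n_1$, the coordinate $\xi^1$ receives the force $-\varphi_1=-1/\tau_{n_1}$. It reaches $0$ at time $n_1$, with velocity $-V_1=-u_{n_1}/\tau_{n_1}$.

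Suppose that $i<J$ and that $\xi^i$ reaches $0$ at time $n_i$ with velocity $-V_i<0$. Write $\pi,d,u,\tau$ for the values at $(n_i,n_i')$, and $\bar\pi,\bar d,\bar u,\bar\tau$ for those at $(n_i',n_{i+1})$. Put

$$
\delta=n_i^{-1/4},\qquad F_i=\frac{V_i\pi}u,\qquad h=(1-\delta)F_i\tau,\qquad U=(1-\delta)\pi V_i,\qquad\varphi_{i+1}=\frac{h+U\bar d}{\bar\tau},
$$

$$
\kappa_i=1-\delta+\frac{\varphi_{i+1}}{F_i},\qquad\eta_i^2=\frac{du}{\tau\pi}-1-\kappa_i(1-\delta).
$$

Step 2 shows that the last expression is positive; we take $\eta_i>0$.

During steps $n_i+1,\dots,n_i'$, apply the force $F_i\,(1,\,1-\delta,\,\eta_i)$ to $(\xi^i,\xi^{i+1},\zeta^i)$. The velocity of $\xi^i$ stays in $[-V_i,0]$ and vanishes at time $n_i'$. Thus

$$
-V_i\lceil\sqrt{n_i}\rceil\le\xi^i_k\le0\qquad\text{for all }k\ge n_i.\tag{14}
$$

At time $n_i'$, the coordinate $\xi^{i+1}$ has position $h$ and velocity $U$.

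During steps $n_i'+1,\dots,n_{i+1}$, apply the force $-\varphi_{i+1}$ to $\xi^{i+1}$. Since $(h+Ud(n_i',k))/\tau(n_i',k)$ decreases with $k$, this coordinate remains nonnegative and reaches $0$ at time $n_{i+1}$. Its velocity is then $-V_{i+1}$, where

$$
V_{i+1}=\varphi_{i+1}\bar u-U\bar\pi\ge(1-\delta)\,\pi\,\rho(n_i',n_{i+1})\,V_i.\tag{15}
$$

At step $N$, apply the force $F_J=\alpha_{N-1}V_J/2$ to $\xi^J$. Then $\xi_N^J=-F_J$, so (14) also holds for $i=J$.

*Step 2: estimates.* Let $\ell=n_{i+1}-n_i'$. The spacing assumption gives $\ell\gtrsim n_{i+1}^{7/8}$. By (13), $n_i^{7/8}\lesssim\bar d\le\ell$, $F_i\asymp V_i/\sqrt{n_i}$ and $h\lesssim V_i\sqrt{n_i}$. Consequently

$$
\varphi_{i+1}\lesssim\frac{V_i\bar d}{\ell^2},\qquad V_{i+1}\lesssim\frac{V_i\bar d}\ell,\qquad\frac{\varphi_{i+1}}{F_i}\lesssim n_i^{-3/8}.
$$

Also $\pi=1+\mathcal O(n_i^{-1/2})$ and $du/(\tau\pi)=2+\mathcal O(n_i^{-1/2})$. Hence

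$$
\eta_i^2=2n_i^{-1/4}+\mathcal O(n_i^{-3/8}),\qquad\kappa_i\big(h+V_{i+1}\lceil\sqrt{n_{i+1}}\rceil\big)\lesssim n_i^{-3/8}V_i\bar d .
$$

The constants do not depend on the times $n_i$. For $n_1$ large, we therefore have $\eta_i^2>0$ and

$$
\kappa_i\big(h+V_{i+1}\lceil\sqrt{n_{i+1}}\rceil\big)\le\eta_i^2\pi V_i\bar d.\tag{16}
$$

*Step 3: the potential.* Let $A_i=-\xi^i-\kappa_i\xi^{i+1}-\eta_i\zeta^i$, and define

$$
\psi=\sum_{i\le J}\varphi_i(\xi^i)_++\sum_{i<J}F_i(A_i)_++F_J(-\xi^J)_+ .
$$

This function is convex and nonnegative, and $\psi(0)=0$. We check that the force prescribed at each step $k$ belongs to $-\partial\psi(x_k)$.

With $n_0=0$, we have $\xi_k^i\ge0$ for $n_{i-1}<k\le n_i$, and $\xi_k^i\le0$ at all other steps. So $\varphi_i(\xi^i)_+$ can supply the force $-\varphi_i$ on that interval and zero elsewhere. Likewise, the last term of $\psi$ can supply $F_J$ at step $N$ and zero before.

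Since $\kappa_iF_i-\varphi_{i+1}=(1-\delta)F_i$, it remains to show that $A_i(x_k)\ge0$ for $n_i<k\le n_i'$, and that $A_i(x_k)\le0$ otherwise.

For $k\le n_i$, we have $A_i(x_k)=-\xi_k^i\le0$. For $n_i<k\le n_i'$, the definition of $\eta_i$ gives

$$
A_i(x_k)=V_i\Big(d(n_i,k)-\frac d\tau\,\tau(n_i,k)\Big)\ge0,
$$

with equality at $k=n_i'$. For $k>n_i'$, it follows that

$$
A_i(x_k)=\kappa_i\big(h-\xi_k^{i+1}\big)-\eta_i^2\pi V_i\,d(n_i',k).
$$

For $k\ge n_{i+1}$, this is nonpositive by (14) and (16). For $n_i'<k\le n_{i+1}$, the quotient

$$
\frac{A_i(x_k)}{d(n_i',k)}=\kappa_i\varphi_{i+1}\frac{\tau(n_i',k)}{d(n_i',k)}-\kappa_iU-\eta_i^2\pi V_i
$$

increases with $k$ and is nonpositive at $k=n_{i+1}$. This completes the check, and so $x_k=\operatorname{prox}_\psi(y_{k-1})$ for $1\le k\le N$.

*Step 4: the final value.* Let $\Phi$ be the Moreau envelope of $\psi$. By Lemma 3, it generates the same iterates, and it attains its minimum $0$ at the origin. Since $\psi\ge F_J(-\xi^J)_+$ and $\xi_N^J=-F_J$, we have $\Phi(x_N)\ge F_J^2/2$. As $\|x_0\|=1$, we get $R_N^0\ge V_J^2/32$.

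Each interval $[2^j,2^{j+1}[$ contains at most $2^{j/8}+1$ of the $n_i$. Therefore

$$
\sum_in_i^{-1/4}\lesssim1.\tag{17}
$$

The product of the factors $(1-\delta)\pi$ in (15) is thus bounded away from zero, which proves the proposition. ∎

### 4.4. End of the proof of Theorem 1.B

It remains to prove the lower bound in (12). Fix a large $n_1$. For $N$ large, divide $[n_1,N-1[$ into consecutive integer intervals $[n,n+\ell[$ with $n^{7/8}\le\ell\le4n^{7/8}$. We call them *cells*.

If $[n_i,n_{i+1}[$ is a cell, Lemma 14(i) gives

$$
\rho(n_i',n_{i+1})\ge\exp\Big(-\frac13\sum_{n_i\le k<n_{i+1}}\gamma_k-Cn_i^{-1/4}\Big).\tag{18}
$$

If $c>1/3$, we may assume that $\mu_k=1/3$ for $k\ge n_1$. Take all the endpoints of the cells as times $n_i$. Proposition 9, (17) and (18) then give the result.

Suppose that $c=1/3$. Take $n_1$ so large that $\sup_{k\ge n_1}|c_k-\frac13|+1/n_1$ is small enough for Lemma 14(ii). Call a cell *low* if $c_k<1/3$ at all its indices. For a maximal run $I$ of consecutive low cells, put $\omega_I=\max_{k\in I}(\frac13-c_k)$.

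Every run, except possibly the last, is followed by a cell containing an index with $c_k\ge1/3$. Then $\omega_I$ is at most the variation of $(c_k)$ over the run and that cell. By $(V)$,

$$
\sum_I\omega_I\lesssim1 .
$$

Merge a run into a single interval if $\sigma_k$ grows by a factor of at least $4$ between its endpoints. Keep all other cells, and let the $n_i$ be the resulting endpoints. There are three cases.

1. On a cell that is not low, $\frac13-\mu_k$ is at most the variation of $(c_k)$ on the cell, and $\sum\gamma_k\lesssim1$. The sum of $\gamma_k(\frac13-\mu_k)$ over all such cells is bounded, by $(V)$.
2. On a run $I$ that is not merged, $\sum_{k\in I}\gamma_k\lesssim1$. Hence $\sum_{k\in I}\gamma_k(\frac13-\mu_k)\lesssim\omega_I$.
3. On a merged run $I=[n_i,n_{i+1}[$, we have $\mu_k=c_k$ and $\sigma_{k+1}/\sigma_k\le e^{\gamma_k\mu_k}$. Lemma 14(ii) gives
$$
\rho(n_i',n_{i+1})\ge\exp\Big(-\sum_{k\in I}\gamma_k\mu_k-C(\omega_I+n_i^{-1})\Big).
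$$

Using (18) in the first two cases, and then (17), we obtain

$$
\prod_{i<J}\rho(n_i',n_{i+1})\gtrsim\exp\Big(-\sum_{k\le N}\gamma_k\mu_k\Big).
$$

Propositions 8 and 9, with $R_N^0\le R_N$, now give (12). ∎

## 5. Application to special classes of sequences $(\alpha_k)$

### 5.1. Nesterov's coefficients and restarts

Nesterov's coefficients satisfy $(G)$ with equality. Theorem 1.A therefore gives the exact worst case of the original FISTA. It also proves the conjecture of [13] recalled in section 1.2.

Lemma 11 with $w=0$ gives $\tau_N>\theta_N^2/2\ge(N+1)^2/8$. The bound of [7] is thus never attained, although it has the correct leading term.

Condition $(G)$ survives restarts, and $\tau_N$ is additive over the successive runs. After runs of FISTA of positive lengths $N_1,\dots,N_J$, with total length $N$,

$$
\Theta(x_N)-\min\Theta\le\frac{2\,d(x_0,S)^2}{s\sum_j(N_j+1)^2}.
$$

This remains true for adaptive restart times, since Theorem 7 applies to the sequence of coefficients actually used.

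### 5.2. Case $\alpha_k=\frac{k-1}{k+a-1}$

Here $\alpha_1=0$ and $c_k=1/a$.

For $a=3$, we have $u_k=(k+2)/4$ for $k\ge2$. Thus $\tau_N=(N^2+5N+2)/8$, and Theorem 1.A proves both formulas in (3).

For $a\ge3$, Theorem 1.A and Lemma 13 give

$$
R_N\sim\frac{a+1}{2N^2}.
$$

The true constant grows linearly in $a$, whereas the bound recalled in section 1.2 grows quadratically.

For $0<a<3$, Theorem 1.B gives $R_N\asymp R_N^0\asymp N^{-2a/3}$. The subcritical exponent cannot be improved uniformly in the dimension, even for smooth problems.

### 5.3. Case $\alpha_k=1-\frac a{k^r+a-1}$, with $0<r<1$ and $a\ge3r$

We have $\alpha_1=0$, $c_k\le r/a\le1/3$ and $c_k\to0$. Therefore

$$
R_N=\frac1{4\tau_N}\sim\frac{a(1+r)}{4N^{1+r}} .
$$

### 5.4. The accelerating sequences

Assume $(V)$. By Lemma 13, $\tau_N\asymp N^2$ if $c>0$, and $\tau_N=o(N^2)$ if $c=0$. Theorem 1.B then yields

$$
R_N=\mathcal O(N^{-2})\iff\lim_kc_k>0\ \text{ and }\ \sum_k\frac{(c_k-\frac13)_+}k<+\infty .
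$$

In particular, $c_k\to1/3$ is not sufficient for this rate. If $c_k=\frac13+\frac b{\ln k}$ for large $k$, with $b>0$, then $\gamma_k=\frac3k\big(1+\mathcal O(1/\ln k)\big)$ and $R_N\asymp(\ln N)^{6b}/N^2$.

The table collects these examples.

| Sequence | Worst case $R_N$ |
|---|---|
| $\alpha_k=\frac{k-1}{k+2}$ | $=2/(N^2+5N+2)$ |
| $\alpha_k=\frac{k-1}{k+a-1}$, $a>3$ | $\sim(a+1)/(2N^2)$ |
| $c_k=\frac13+\frac b{\ln k}$ for large $k$, $b>0$ | $\asymp(\ln N)^{6b}/N^2$ |
| $\alpha_k=\frac{k-1}{k+a-1}$, $0<a<3$ | $\asymp N^{-2a/3}$ |
| $\alpha_k=1-\frac a{k^r+a-1}$, $0<r<1$, $a\ge3r$ | $\sim a(1+r)/(4N^{1+r})$ |

## 6. Appendix

We keep the notations $\gamma_k=1-\alpha_k$ and $\sigma_k=1/\gamma_k$.

### 6.1. Auxiliary results on condition $(G)$

**Lemma 10.** *The map $\theta\mapsto(\theta-1)/\theta^+$ is an increasing bijection from $[1,+\infty[$ onto $[0,1[$. If $\alpha_1=0$ and $c_k\le1/3$ for all $k$, then $(G)$ holds.*

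*Proof.* The function $\Delta(\theta)=\theta^+-\theta$ decreases to $1/2$. If $\alpha=(\theta-1)/\theta^+$, then

$$
\frac1{1-\alpha}=\sigma(\theta):=\frac{\theta^+}{1+\Delta(\theta)} .
$$

This function increases continuously from $1$ to $+\infty$, which proves the first assertion. Moreover,

$$
\sigma(\theta^+)=\frac{\theta^++\Delta(\theta^+)}{1+\Delta(\theta^+)}\ge\sigma(\theta)+\frac13 .
$$

Thus $c_k\le1/3$ implies $\sigma(\theta_{k+1})\le\sigma(\theta_k^+)$. ∎

**Lemma 11.** *Under $(G)$, for every $k\ge1$ we have $\tau_k\ge\theta_ku_k$ and*

$$
\tau_k+wu_k\ge\frac{\theta_k^2(\theta_k+w)}{2\theta_k-1}\qquad\text{for }-\theta_k\le w\le\theta_k-1.\tag{19}
$$

*Proof.* Both sides of (19) are affine in $w$. So (19) is equivalent to its two endpoint cases,

$$
\tau_k\ge\theta_ku_k,\qquad\tau_k+(\theta_k-1)u_k\ge\theta_k^2 .
$$

These hold for $k=1$. Assume them at index $k$, and write $\theta=\theta_k$, $T=\theta_k^+$.

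Apply (19) with $w=-(T-1)\alpha_k$, for which $\theta+w=1+\alpha_k$. We get

$$
\tau_k-(T-1)\alpha_ku_k\ge\frac{(T-1)(T+\theta-1)}{2\theta-1}\ge T-1 .
$$

This says that $\tau_{k+1}\ge Tu_{k+1}$, and hence $\tau_{k+1}\ge\theta_{k+1}u_{k+1}$.

Next,

$$
\tau_{k+1}+(T-1)u_{k+1}=\tau_k+(\theta-1)u_k+T\ge\theta^2+T=T^2 .
$$

The concave function $t\mapsto\tau_{k+1}+(t-1)u_{k+1}-t^2$ is therefore nonnegative at $t=T$. It is also nonnegative at $t=1$, and thus at $t=\theta_{k+1}\in[1,T]$. ∎

**Lemma 12.** *Assume $(G)$, and put $Q_k=\sum_{k<i\le N}p_i$. For $1\le k<N$, the number $\lambda=p_{k+1}/\theta_k^+$ is less than $1$, and*

$$
2Q_k\ge\theta_k^+\lambda+\frac{\theta_k^2\lambda^2}{1-\lambda}.\tag{20}
$$

*Proof.* We prove the following statement by backward induction:

$$
(S_k)\qquad\text{for every }t>1\text{ with }t\ge\theta_k,\qquad p_k<t\quad\text{and}\quad2Q_k\ge\frac{t\,p_k(p_k-1)}{t-p_k}.
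$$

It is trivial when $p_k=1$, and in particular for $k=N$.

Assume $(S_{k+1})$, and apply it with $t=T=\theta_k^+$. Writing $p=p_{k+1}$, we get $\lambda<1$ and

$$
2Q_k\ge2p+\frac{Tp(p-1)}{T-p}=p+\frac{(T-1)p^2}{T-p}=T\lambda+\frac{\theta_k^2\lambda^2}{1-\lambda}.
$$

This is (20).

If $p_k>1$, then $\theta_k>1$ and $p_k=1+(\theta_k-1)\lambda<\theta_k$. Hence

$$
\frac{\theta_kp_k(p_k-1)}{\theta_k-p_k}=\theta_k\lambda+\frac{\theta_k^2\lambda^2}{1-\lambda}\le2Q_k .
$$

Since $t/(t-p_k)$ decreases with $t$, statement $(S_k)$ follows. ∎

### 6.2. Asymptotic estimates

**Lemma 13.** *If $c_k\to c\in[0,+\infty[$, then $\tau_N\sim\frac1{1+c}\sum_{k\le N}\sigma_k$.*

*Proof.* We have $\sigma_{k+1}=\alpha_k\sigma_k+1+c_k$. So $r_k=\sigma_k-(1+c)u_k$ satisfies $r_{k+1}=\alpha_kr_k+c_k-c$. For $k\ge n$,

$$
|r_k|\le|r_n|\prod_{j=n}^{k-1}\alpha_j+u_k\sup_{j\ge n}|c_j-c| .
$$

The product tends to zero, because $\sigma_k=\mathcal O(k)$. Since $u_k\ge1$, we obtain $r_k=o(u_k)$. Summing gives the result. ∎

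**Lemma 14.** *Assume that $c_k\to c\in[\frac13,+\infty[$. The following estimates hold uniformly for $n$ large and $\omega$ small enough.*

*(i) If $k=n+\ell$ and $\omega=(\ell/n)^2+1/\ell$, then*

$$
\rho(n,k)=\exp\Big(-\frac13\sum_{j=n}^{k-1}\gamma_j+\mathcal O(\omega)\Big).
$$

*(ii) If $r=\sigma_k/\sigma_n\ge2$, $\omega\ge1/n$, and $|c_j-\frac13|\le\omega$ for $n\le j<k$, then $\rho(n,k)=r^{-1}(1+\mathcal O(\omega))$.*

*Proof.* We write $A\simeq B$ for $A=B(1+\mathcal O(\omega))$. Quantities without arguments are evaluated at $(n,k)$.

(i) We have $\gamma_j=\mathcal O(1/j)$ and $\gamma_{j+1}-\gamma_j=\mathcal O(j^{-2})$. Thus $\pi(i,j)=1-\gamma_n(j-i)+\mathcal O(\omega)$ for $n\le i\le j\le k$. With $h=\gamma_n\ell$, summation gives

$$
\pi\simeq1-h,\qquad d\simeq u\simeq\ell\Big(1-\frac h2\Big),\qquad\tau\simeq\frac{\ell^2}2\Big(1-\frac h3\Big).
$$

Hence $\rho=1-h/3+\mathcal O(\omega)$. Finally, $h^2=\mathcal O(\omega)$ and $\sum_{j=n}^{k-1}\gamma_j=h+\mathcal O(\omega)$.

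(ii) We have $-\ln\alpha_j\simeq3\ln(\sigma_{j+1}/\sigma_j)$ for $n\le j<k$. Therefore

$$
\pi=r^{-3+\mathcal O(\omega)}=r^{-3}+\mathcal O(\omega r^{-2}).
$$

Summing the identity

$$
(\sigma_j-1)\pi(n,j)-(\sigma_{j+1}-1)\pi(n,j+1)=(1-c_j)\,\pi(n,j+1)
$$

gives $d\simeq\frac32\sigma_n(1-r^{-2})$.

The sequence $\sigma_j-\sigma_n\pi(n,j)$ vanishes at $j=n$. It satisfies the recursion of $u(n,j)$, with force $1+c_j$ in place of $1$. Hence $u(n,j)\simeq\frac34(\sigma_j-\sigma_n\pi(n,j))$, and in particular $u\simeq\frac34\sigma_n(r-r^{-3})$.

Since $\sigma_{j+1}^2-\sigma_j^2\simeq\frac23\sigma_{j+1}$ and $r\ge2$, we also have

$$
\tau\simeq\frac34\Big(\sum_{j=n+1}^k\sigma_j-\sigma_nd\Big)\simeq\frac98\sigma_n^2(r-r^{-1})^2 .
$$

Thus $du/\tau\simeq r^{-1}+r^{-3}$. Subtracting $\pi$ completes the proof. ∎
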